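# ESTIMATING INTEGRATED SQUARED DENSITY DERIVATIVES: HOW MANY HYPOTHESES A LOWER BOUND NEEDS

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* We find the minimax risk of the hardest $N$-point submodel for estimating $\int (f^{(k)})^2$ in the Hölder classes of Bickel and Ritov. The smoothness $s>k$ is taken to be noninteger and the envelope positive and continuous, and the class is assumed to have an interior point. The order of the risk is obtained for every $N\ge2$. Near an interior point the exact constant is obtained when $N\to\infty$ and $\log N=o(n^{1/(1+4s)})$. It is explicit for $k=0$ and involves one universal variational constant for $k\ge1$. For $s<2k+1/4$ it follows that the $2^\nu$ hypotheses of the classical lower bound can be reduced to $\exp\{O(\sqrt\nu)\}$, and no further, without losing the rate.

*AMS subject classification:* 62G05, 62G20, 62C20.

*Key words and phrases:* quadratic functional, hardest submodel, information bound, soft covering, exact constant.

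## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ on the line, and let $\theta(f)=\int\{f^{(k)}(x)\}^2dx$. Bickel and Ritov (1988), referred to below as BR, showed that over a Hölder class of smoothness $s$ the best rate for estimating $\theta$ is $n^{-1/2}+n^{-\gamma}$, where $\gamma=4(s-k)/(1+4s)$. Their lower bound gives independent signs to about

$$\nu_n=n^{2/(1+4s)}$$

small bumps, and so uses some $2^{\nu_n}$ densities. They expressed the belief that the argument requires composite hypotheses whose size grows with $n$.

We determine how fast it must grow. An argument that uses only $N$ members of the class, whatever inequality it rests on, can prove no more than the minimax risk of the hardest $N$-point submodel. Suppose that $s$ is not an integer and that the class satisfies the conditions of Section 2. We show that the root mean squared error in that submodel has order

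$$n^{-1/2}+\left\{\frac{\min(\log N,\sqrt{\nu_n})}{n}\right\}^{1-k/s}.$$

Our main theorem gives the constant, locally at an interior point $f_0$ of the class, when $N\to\infty$ and $\log N=o(\sqrt{\nu_n})$. For $k=0$ the mean squared error is asymptotically

$$\frac{4\operatorname{var}f_0(X)}{n}+\left(\frac{\|f_0\|_\infty\log N}{n}\right)^2. \tag{1.1}$$

The first term is the semiparametric information bound. The second is the exact amount by which $N$ hypotheses can raise it. We also find the order of the smallest linear dimension, and of the smallest metric entropy, of a submodel that exhibits the rate $n^{-\gamma}$ when $s<2k+1/4$.

Earlier work treats the two ends of this scale. The case $N=2$ is governed by the modulus of continuity of Donoho and Liu (1991). Donoho and Nussbaum (1990) and Fan (1991) studied hardest one-dimensional and rectangular subproblems for quadratic functionals in white noise. Later lower bounds, such as those of Birgé and Massart (1995) and Goldenshluger and Lepski (2020), use full product priors. Balakrishnan, Kennedy and Wasserman (2023) showed that the one step estimate has the optimal order when only the accuracy of a pilot estimate is known, with no restriction on the number of hypotheses. We know of no earlier determination of the risk as a function of $N$.

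Several of our tools are borrowed. Replacing a prior by a random sample from it is the soft covering method of Wyner (1975) and Han and Verdú (1993); see also Cuff (2013). Random subfamilies were used for testing bounds by Addario-Berry et al. (2010). The pilot estimate is that of Barron (1987) and Yang and Barron (1999), and we analyse it by an exponential inequality of the kind found in Zhang (2006). The link between exact constants and optimal recovery is familiar from Donoho (1994). These tools are enough for the orders of magnitude. For the constant we need two further steps: a sharp interpolation inequality for random Hölder functions, and a randomization that removes the correlation between the linear and quadratic errors of the one step estimate.

## 2. Main results: the hardest submodels and their risks

Let $0\le k\le m$ be integers and let $0<\alpha<1$. Put $s=m+\alpha$ and $\tau=1-k/s$. As in BR, $\mathbf F=\mathbf F_{m,\alpha,g}$ is the convex set of densities satisfying

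$$|f^{(m)}(x+\xi)-f^{(m)}(x)|\le g(x)|\xi|^\alpha,\qquad x\in\mathbb R,\ |\xi|<1 .$$

Call $f_0$ an *interior point* if $f_0\in\mathbf F_{m,\alpha,cg}$ for some $c<1$. **Throughout, $g$ is continuous, strictly positive and in $L_2\cap L_\infty$, and $\mathbf F$ has an interior point.** An example is $g(x)=M/(1+|x|)$ with $M$ large.

For $\mathbf G\subset\mathbf F$ let

$$r_n(\mathbf G)=\inf_T\sup_{f\in\mathbf G}\big[E_f\{T-\theta(f)\}^2\big]^{1/2}.$$

Let $R_n(N)$ be the supremum of $r_n(\mathbf G)$ over sets with at most $N$ members. Let $R_n^{\rm lin}(d)$ be the supremum over sets whose linear span has dimension at most $d$. The sets may depend on $n$.

**Theorem 1:** *For all large $n$, uniformly in $N\ge2$ and $d\ge2$,*

$$R_n(N)\asymp n^{-1/2}+\left\{\frac{\min(\log N,\sqrt{\nu_n})}{n}\right\}^{\tau},\qquad R_n^{\rm lin}(d)\asymp n^{-1/2}+\left\{\frac{\min(\sqrt d,\sqrt{\nu_n})}{n}\right\}^{\tau}.$$

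Note that $(\sqrt{\nu_n}/n)^\tau=n^{-\gamma}$. Thus for $s<2k+1/4$ the family used by BR has the smallest possible order of linear dimension. The logarithm of its cardinality is the square of what is needed.

To state the exact result we need a constant of Landau–Kolmogorov type. For a function $z$ on an interval or on the line, write

$$[z]=\sup_{x\ne y}\frac{|z^{(m)}(x)-z^{(m)}(y)|}{|x-y|^\alpha}.$$

A *random function* will always take finitely many values. If the values of $Z$ have a common period $\ell$, put

$$v_j(Z)=\frac1\ell\int_0^\ell\operatorname{var}Z^{(j)}(x)\,dx .$$

Define

$$\kappa=\sup\{v_k(Z)/v_0(Z)^\tau:\ [Z]\le1,\ v_0(Z)>0\}, \tag{2.1}$$

where all periods are allowed. This number depends only on $k$ and $s$, and Lemma 3 shows that it is positive and finite. For bounded $w\ge0$ let

$$A(w)=\|w\|_\infty\quad(k=0),\qquad A(w)=\kappa\left(\int g^2w^{(s-k)/k}\right)^{k/s}\quad(k\ge1).$$

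Fix an interior point $f_0$. If $s>2k$, let $\psi=2\{(-1)^kf_0^{(2k)}-\theta(f_0)\}$ be the efficient influence function. If $s<2k$, let $\psi=0$. Put $V=\int\psi^2f_0$. Define $R_n(N;f_0,\delta)$ like $R_n(N)$, but using only densities with $\|f-f_0\|_\infty\le\delta$.

**Theorem 2:** *Let $f_0$ be an interior point. Suppose that $N=N_n\to\infty$ and $\log N=o(\sqrt{\nu_n})$, and put*

$$\Psi_n=\frac Vn+\frac{A(f_0)^2}{4}\left(\frac{2\log N}{n}\right)^{2\tau}.$$

*Then*

$$\lim_{\delta\downarrow0}\liminf_n\frac{R_n^2(N;f_0,\delta)}{\Psi_n}=\lim_{\delta\downarrow0}\limsup_n\frac{R_n^2(N;f_0,\delta)}{\Psi_n}=1 .$$

For $k=0$ this is (1.1). Suppose that $2k<s<2k+1/4$ and $N\to\infty$. Since the risk increases with $N$, the theorem shows that the information bound is attainable in all local $N$-point submodels if and only if

$$\log N=o\big(n^{(s-2k)/(2s-2k)}\big).$$

For $\int f^2$ with $s<1/4$ the condition is $\log N=o(\sqrt n)$.

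BR stated their lower bound for a single compact set with one accumulation point. The last theorem says how small such a set can be. Let $H(\varepsilon,\mathbf G)$ be the logarithm of the least number of Hellinger balls of radius $\varepsilon$ that cover $\mathbf G$.

**Theorem 3:** *Suppose $s<2k+1/4$.*

(i) *Every interior point $f_0$ is the only accumulation point of a Hellinger compact set $\mathbf F^*\subset\mathbf F$ such that $H(\varepsilon,\mathbf F^*)=O(\varepsilon^{-1/(2s)})$ and, for all estimates $T_n$ and all $c_n\to\infty$,*

$$\lim_n\sup_{f\in\mathbf F^*}P_f\{c_nn^\gamma|T_n-\theta(f)|\ge1\}=1 . \tag{2.2}$$

(ii) *If $\mathbf G\subset\mathbf F$ and $H(\varepsilon,\mathbf G)=o(\varepsilon^{-1/(2s)})$, then $r_n(\mathbf G)=o(n^{-\gamma})$. In particular (2.2) fails on $\mathbf G$.*

The exponent $1/(2s)$ is half the usual entropy exponent of a Hölder ball on an interval.

## 3. Proofs

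We first state three lemmas, which are proved at the end of the section. We write $\|\cdot\|$ for the $L_2$ norm, $P_f^n$ for the law of the sample, and $\|\cdot\|_1$ for the $L_1$ distance between laws. Constants $C$ may change from line to line.

For a finite family $\mathbf G$, let $q_i$ be the posterior mean of the density after $i$ observations, under the uniform prior on $\mathbf G$. Put $\hat f=n^{-1}\sum_{i=0}^{n-1}q_i$. This estimate lies in the convex hull of $\mathbf G$.

**Lemma 1:** *Suppose $\mathbf G$ has at most $N$ members, all bounded by a positive function $w$. For $f\in\mathbf G$, $0<\eta<1$ and $x>0$,*

$$P_f\left\{\int\frac{(\hat f-f)^2}{w}>\frac{2(\log N+x/\eta)}{(1-\eta)n}\right\}\le e^{-x}.$$

**Lemma 2:** *Let $f$ be a density, and let $u$ be a random function with $\int u=0$ and $|u|\le\varepsilon f$, where $\varepsilon\le1/2$. Put $\bar P=EP^n_{f+u}$.*

(i) *If $u$ is a sum of independent, mean zero random functions $u_i$ living on disjoint sets, and $\int u_i^2/f\le b_i$, then*

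$$\|\bar P-P_f^n\|_1^2\le\exp\Big(\tfrac12n^2\sum b_i^2\Big)-1 .$$

(ii) *If $n\int u^2/f\le2\lambda$ always, then for every integer $N\ge1$ and every $x>0$ there are values $u^1,\dots,u^N$ of $u$ with*

$$\Big\|\frac1N\sum_jP^n_{f+u^j}-\bar P\Big\|_1\le\frac{4\lambda}{x^2}+\left\{\frac{e^{(1+\varepsilon)\lambda+x}}{N}\right\}^{1/2}.$$

A *block* of length $\ell$ is a random function $Z$ on the line with two properties. Its values vanish outside $[0,\ell]$ and integrate to zero. Also $[\sum_iz_i(\cdot-i\ell)]\le1$ whenever each $z_i$ is either a value of $Z$ or zero. We define $v_j(Z)$ for a block by the same integral as before.

**Lemma 3:** (i) *We have $0<\kappa<\infty$, and $\kappa$ is also the supremum of $v_k/v_0^\tau$ over blocks with $v_0>0$.*

(ii) *Let $w$ be positive, bounded and continuous, and let $A'>A(w)$. For all sufficiently small $\rho$, every random function $f$ with values in $\mathbf F$ and $\int w^{-1}\operatorname{var}f\le\rho$ satisfies $\int\operatorname{var}f^{(k)}\le A'\rho^\tau$.*

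We also need some elementary bounds. Fix an even $C^\infty$ kernel $K$ supported in $(-1,1)$, with integral one, vanishing moments of orders $1,\dots,m+1$, and Fourier transform $0\le\hat K\le1$. One may take $1-\hat K=(1-\hat K^0)^{m+2}$, where $K^0$ is a smooth even probability density with small support and $\hat K^0\ge0$. Put $K_h=h^{-1}K(\cdot/h)$. For $f\in\mathbf F$ and $h\le1$, Taylor's formula gives

$$|f^{(j)}-K_h*f^{(j)}|\le Cgh^{s-j}\quad(j\le m),\qquad|(K_h*f)^{(j)}|\le Cgh^{s-j}\quad(m<j\le2k). \tag{3.1}$$

Taking $h=1$ shows that $f,\dots,f^{(m)}$ are bounded in $L_2$ and in $L_\infty$, uniformly over $\mathbf F$. For $f,\tilde f\in\mathbf F$, $j\le m$ and $p=2,\infty$, we then have

$$\|f^{(j)}-\tilde f^{(j)}\|_p\le C\|f-\tilde f\|_p^{1-j/s},\qquad\|(K_h*f)^{(2k)}\|_p\le C(1+h^{s-2k}). \tag{3.2}$$

The first inequality follows by optimizing the bound $C(h^{s-j}+h^{-j}\|f-\tilde f\|_p)$ over $h$.

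Given a pilot $\tilde f\in\mathbf F$, put $\phi=K_h*\tilde f$ with $h=n^{-1/(2s)}$, and

$$\Gamma(x)=2(-1)^k\phi^{(2k)}(x)-\|\phi^{(k)}\|^2 .$$

The average of $\Gamma$ over fresh observations is the one step estimate of Hasminskii and Ibragimov (1978). Integration by parts, (3.1) and (3.2) give

$$\int\Gamma f=\theta(f)-\|f^{(k)}-\phi^{(k)}\|^2,\qquad\|\phi^{(k)}-\tilde f^{(k)}\|^2\le Cn^{-\tau},\qquad\frac{\operatorname{var}_f\Gamma(X)}n\le C(n^{-1}+n^{-2\tau}). \tag{3.3}$$

Suppose that an $\mathbf F$-valued pilot based on half the sample satisfies $E_f\|\tilde f-f\|^4\le C\rho^2$ on $\mathbf G$, where $n\rho\ge1/2$. Then (3.2) and (3.3) give

$$r_n(\mathbf G)\le C(n^{-1/2}+\rho^\tau). \tag{3.4}$$

**Proof of Theorem 1:** *Upper bounds.* Let $Q$ be the operator of convolution with $(-1)^k(2K_h-K_h*K_h)^{(2k)}$. Then

$$\int fQf=\theta(f)-\|f^{(k)}-K_h*f^{(k)}\|^2=\theta(f)+O(h^{2s-2k}).$$

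The operator norm of $Q$ is $O(h^{-2k})$, and $\|Qf\|\le C(1+h^{s-2k})$.

Suppose the span of $\mathbf G$ has dimension at most $d$, and let $\Pi$ be the orthogonal projection onto it. The U-statistics formed from the kernels of $Q$ and of $\Pi Q\Pi$ both have mean $\int fQf$ on $\mathbf G$. The first kernel has second moment $O(h^{-4k-1})$. The second has second moment $O(dh^{-4k})$, because $f$ is bounded and $\Pi Q\Pi$ has rank at most $d$. By the variance formula for U-statistics, the better of the two has mean squared error at most

$$C\{h^{4s-4k}+n^{-1}(1+h^{2s-4k})+n^{-2}h^{-4k}\min(d,h^{-1})\}.$$

The choice $h^{2s}=\min(d,\nu_n)^{1/2}/n$ gives the bound for $R_n^{\rm lin}(d)$. Using $Q$ alone recovers BR's bound $r_n(\mathbf F)\le C(n^{-1/2}+n^{-\gamma})$, which settles the case $\log N\ge\sqrt{\nu_n}$. For smaller $N$, apply Lemma 1 with constant $w$, and then (3.4) with $\rho=(\log N)/n$.

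*Lower bounds.* We start from BR's perturbations. Let $f_0$ be an interior point and $I$ a compact interval on which $f_0>0$. Cut $I$ into $\nu$ cells of length $h=|I|/\nu$, with left endpoints $x_i$. Fix a two-dimensional space of smooth functions that are supported in $(0,1)$ and have integral zero. From it choose $\zeta_i$ with $\|\zeta_i^{(k)}\|=1$ such that

$$u_i(x)=ah^s\zeta_i\{(x-x_i)/h\}$$

satisfies $\int u_i^{(k)}f_0^{(k)}=0$.

Let $u=\sum\Delta_iu_i$, where $\Delta_i=\pm1$. We have $[u]\le Ca$, and $g$ is bounded below on $I+[-1,1]$. Hence a small fixed $a$ ensures that $f_0+u\in\mathbf F$ and $|u|\le f_0/2$, for all $\nu$ and all signs. There are positive constants $c_0,C_0$ such that

$$\theta(f_0+u)=\theta(f_0)+c_0\nu^{-2(s-k)},\qquad\int u_i^2/f_0\le C_0\nu^{-2s-1}. \tag{3.5}$$

Put $L=\min(\log N,\sqrt{\nu_n})$ and $\nu=\lceil(Mn/L)^{1/(2s)}\rceil$, where $M$ is a large constant. Then

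$$n\nu^{-2s}\le L/M,\qquad n^2\nu^{-4s-1}\le M^{-2}.$$

Take the signs independent and symmetric. Apply Lemma 2(i). Then apply Lemma 2(ii) with $N-1$ values, $\lambda=C_0L/(2M)$ and $x=L/4$. For large $M$ we obtain a mixture of $N-1$ laws $P^n_{f_0+u}$ whose distance from $P^n_{f_0}$ is at most

$$\frac CM+\left(\frac{\sqrt N}{N-1}\right)^{1/2}\le\frac CM+2^{1/4}\le\frac32 .$$

The mixture and $P^n_{f_0}$ therefore share mass at least $1/4$. The corresponding values of $\theta$ differ by $D=c_0\nu^{-2(s-k)}\asymp(L/n)^\tau$. Since $x^2+(x-D)^2\ge D^2/2$, it follows that $R_n(N)\ge D/4$.

For the linear dimension, put $d'=\min(d-1,\lfloor\nu_n\rfloor)$ and $L=\sqrt{d'}$, and define $\nu$ by the same formula. Then $\nu\ge d'$. Divide the cells into $d'$ groups of at most $2\nu/d'$ cells, and use one random sign for each group. These densities, together with $f_0$, span at most $d$ dimensions. In Lemma 2(i) we now have $n^2\sum b_i^2\le4C_0^2/M^2$, so the same argument applies.

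Finally take $\nu=1$, and compare $f_0+u/2$ with $f_0+(1/2+cn^{-1/2})u$ for a small $c$. This pair gives the term $n^{-1/2}$ in both lower bounds. $\square$

**Proof of Theorem 2:** Write $L=\log N$. We first check that

$$n^{-1}=O(\Psi_n). \tag{3.6}$$

If $s<2k$, this holds because $\tau<1/2$. If $s>2k$, it holds because $V>0$. Indeed, if $V=0$, then $f_0^{(2k)}$ equals $c=(-1)^k\theta(f_0)\ne0$ on $\{f_0>0\}$. Near any point where $f_0^{(2k)}=c$, Rolle's theorem allows $f_0$ only finitely many zeros. The set $\{f_0^{(2k)}=c\}$ is therefore open as well as closed, which contradicts $f_0^{(2k)}\in L_2$.

(a) *The upper bound.* Fix $\delta>0$, and fix $\eta$ such that $1/\eta\ge2$ is an integer. Put $w=f_0+\delta$. Let $\mathbf G$ consist of at most $N$ members of $\mathbf F$ within $\delta$ of $f_0$, and let $f\in\mathbf G$ be the true density. All bounds below are uniform in $\mathbf G$ and $f$.

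We compute the pilots from a perturbed copy of the sample. Draw $t$ from the density $\mu(t)=b^{-1}\cos^2\{\pi t/(2b)\}$ on $[-b,b]$, where $b=\eta^{-2}$. Its Fisher information is $\pi^2/b^2$. Independently for each $i$, put $Y_i=X_i$ with probability $1-\eta$, and otherwise draw $Y_i$ from $f_0(1+t\psi/\sqrt n)$. Given $t$, the $Y_i$ are i.i.d. with density

$$p_t=(1-\eta)f+\eta f_0+\eta t\psi f_0/\sqrt n .$$

Split the indices into $1/\eta$ folds of nearly equal sizes $n_j$, in the manner of Schick (1986). Apply the estimate of Lemma 1, for the family $(1-\eta)\mathbf G+\eta f_0$, to the $Y_i$ outside fold $j$. The result has the form $(1-\eta)\hat f_j+\eta f_0$, with $\hat f_j$ in the convex hull of $\mathbf G$.

Since $p_0\ge\eta f_0$, the likelihood ratio of $P^n_{p_t}$ to $P^n_{p_0}$ has second moment at most $\exp(b^2V)$. Lemma 1 and the Cauchy–Schwarz inequality give, for large $n$,

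$$P\left\{\int\frac{(\hat f_j-f)^2}{w}>\frac{2(L+x/\eta)}{(1-\eta)^5n}\right\}\le C_\eta e^{-x/2}. \tag{3.7}$$

Put

$$\rho=\frac{2L}{(1-\eta)^6n},\qquad\mathbf C_j=\Big\{q\in\mathbf G:\int(q-\hat f_j)^2/w\le\rho\Big\}.$$

By (3.7) with $x=\eta^2L$, we have $P(f\in\mathbf C_j)\to1$. Also by (3.7), every moment of $\|\hat f_j-f\|^2/\rho$ is bounded.

Consider the smallest $L_2$ ball containing $\{q^{(k)}:q\in\mathbf C_j\}$. Its centre is a convex combination of those points of the set that lie on its boundary. Thus there is a random element $q$ of $\mathbf C_j$, with mean $\tilde f_j$ say, such that the centre is $\tilde f_j^{(k)}$ and the squared radius is $\int\operatorname{var}q^{(k)}$. The definition of $\mathbf C_j$ gives $\int w^{-1}\operatorname{var}q\le\rho$. By Lemma 3(ii), the squared radius is at most $\{A(w)+\eta\}\rho^\tau$ for large $n$. If $\mathbf C_j$ is empty, put $\tilde f_j=\hat f_j$. In either case $\int(\tilde f_j-\hat f_j)^2/w\le\rho$.

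Form $\phi_j$ and $\Gamma_j$ from the pilot $\tilde f_j$. Put $D=\{A(w)+2\eta\}\rho^\tau$. Our estimate is

$$T=\frac1n\sum_j\ \sum_{i\in\text{fold }j}\Gamma_j(X_i)+\frac D2 .$$

The randomization is harmless, since replacing $T$ by its conditional expectation given the sample does not increase the risk. By (3.3), $T-\theta(f)=S-B$, where

$$S=\frac1n\sum_j\sum_{i\in\text{fold }j}\Big\{\Gamma_j(X_i)-\int\Gamma_jf\Big\},\qquad B=\sum_j\frac{n_j}n\Big(B_j-\frac D2\Big),$$

and $B_j=\|f^{(k)}-\phi_j^{(k)}\|^2$.

Since $n^{-\tau}=o(\rho^\tau)$, we have $0\le B_j\le D$ when $f\in\mathbf C_j$ and $n$ is large. By (3.2) and (3.3), the fourth moment of $B_j/D$ is bounded. Hence

$$EB^2\le\{1+o(1)\}D^2/4 . \tag{3.8}$$

The $X_i$ in fold $j$ are independent of $\Gamma_j$. If $s<2k$, then (3.3) gives $ES^2=o(D^2)$, and so $E\{T-\theta(f)\}^2\le\{1+o(1)\}D^2/4$.

Suppose now that $s>2k$. We must show that $S$ and $B$ are nearly uncorrelated. Let $\omega$ denote any quantity that tends to zero when first $n\to\infty$ and then $\delta\to0$, with $\eta$ fixed. By (3.1) and (3.2), $\Gamma_j-\psi$ is uniformly within $\omega$ of a constant. Also $\int|f-f_0|\le2\int\min(f_0,\delta)=\omega$. Therefore $S_0=n^{-1/2}\sum_i\{\psi(X_i)-\int\psi f\}$ satisfies

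$$E(\sqrt nS-S_0)^2=\omega,\qquad ES_0^2=V+\omega. \tag{3.9}$$

The score for $t$ based on $Y=(Y_1,\dots,Y_n)$ is $\eta S_1$, where

$$S_1=n^{-1/2}\sum_i(\psi f_0/p_t)(Y_i).$$

Given $t$, the difference $S_0-S_1$ is a normalized sum of i.i.d. centred terms. Hence

$$E(S_0-S_1)^2\le2E\{\psi(X_1)-\psi(Y_1)\}^2+2\|\psi\|_\infty^2E\int\frac{(p_t-f_0)^2}{p_t}\le8\eta\|\psi\|_\infty^2+\omega. \tag{3.10}$$

In the last step we used $p_t\ge\eta f_0/2$ and $\int|p_t-f_0|=\omega$.

Now $B$ is a bounded function of $Y$ alone. Integrating by parts in $t$,

$$\eta E(S_1B)=\int\mu(t)\frac{d}{dt}E(B\mid t)\,dt=-E\Big\{B\,\frac{\mu'(t)}{\mu(t)}\Big\}.$$

Thus $|E(S_1B)|\le\pi\eta(EB^2)^{1/2}$. Together with (3.8)–(3.10), this gives

$$E\{T-\theta(f)\}^2\le\frac{V+\omega}n+\{1+o(1)\}\frac{D^2}4+(C\sqrt\eta+\omega)\frac D{\sqrt n},$$

where $C$ does not depend on $\eta$.

In both cases let $n\to\infty$, then $\delta\to0$, then $\eta\to0$. Since $A(f_0+\delta)\to A(f_0)$, and in view of (3.6), the upper bound follows.

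(b) *The lower bound.* Fix $\delta>0$, $0<\eta<1$ and $0<A'<A(f_0)$. If $s>2k$, also fix $V'<V$.

*Step 1: allocation.* We choose finitely many disjoint compact intervals $I\subset\{f_0>0\}$, positive numbers $G_I<\min_Ig$, $w_I<\min_If_0$ and $c_I$, and a block $Z$ of length $\ell$ with $v_0(Z)=1$, such that

$$\sum_I\frac{G_I^2c_I^{2s}|I|}{w_I}=1,\qquad A'':=v_k(Z)\sum_IG_I^2c_I^{2s-2k}|I|>A'. \tag{3.11}$$

The normalization $v_0=1$ is obtained by the scaling $Z\mapsto h^sZ(\cdot/h)$, which preserves $v_k/v_0^\tau$.

For $k=0$, use a single interval on which $f_0$ is near its supremum. For $k\ge1$, put $\beta=(s-k)/k$ and $\Sigma=\sum G_I^2w_I^\beta|I|$, and take $c_I^{2s}=w_I^{\beta+1}/\Sigma$. Then $A''=v_k(Z)\Sigma^{1-\tau}$. We can make $\Sigma$ close to $\int g^2f_0^\beta$, and by Lemma 3(i) we can make $v_k(Z)$ close to $\kappa$.

If $s>2k$, choose a smooth $y$ with compact support in $\{f_0>0\}$ such that $\int y=0$ and

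$$\Big(2\int f_0^{(k)}y^{(k)}\Big)^2>V'\int y^2/f_0 . \tag{3.12}$$

This is possible because the left side is $(\int\psi y)^2$, and the functions $y/f_0$ are dense among the centred elements of $L_2(f_0)$. If $s<2k$, put $y=0$.

*Step 2: smoothing the centre.* Let $0\le\chi\le1$ be smooth, compactly supported in $\{f_0>0\}$, and equal to one near every $I$. Put $e=K^0_h*f_0-f_0$ and

$$f_1=f_0+\chi\Big(e-\int\chi e\Big/\int\chi\Big).$$

As $h\to0$, the functions $e,\dots,e^{(m)}$ tend to zero uniformly. Suppose $f_0\in\mathbf F_{m,\alpha,cg}$. By Leibniz's rule, the increment of $f_1^{(m)}$ from $x$ to $x+\xi$ is at most

$$\big[c\{(1-\chi)g+\chi K_h^0*g\}(x)+o(1)\big]|\xi|^\alpha ,$$

and the $o(1)$ term vanishes for $x$ outside a fixed compact set.

Fix $h$ small. Then $f_1$ is an interior point and is smooth near every $I$. Moreover $\|f_1-f_0\|_\infty<\delta$, $f_1>w_I$ on $I$, and $f_1>0$ on the support of $y$. When $s>2k$, (3.12) holds with $f_1$ in place of $f_0$.

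*Step 3: a product prior.* Put $\rho=2(1-\eta)L/n$, $\sigma=\rho^{1/(2s)}$ and $h_I=c_I\sigma$. The assumption $L=o(\sqrt{\nu_n})$ says exactly that $\sigma L^2\to0$.

Fill each $I$ with as many consecutive cells of length $\ell h_I$ as possible. In the cell starting at $x_i$ place the function $G_Ih_I^sZ_i\{(x-x_i)/h_I\}$, where the $Z_i$ are independent copies of $Z$. Let $z$ be the sum of these functions. For $t$ in a fixed finite set $\mathcal T$, put

$$u=z-Ez,\qquad f_{nt}=f_1+ty/\sqrt n+Ez .$$

We check that $f_{nt}+u=f_1+ty/\sqrt n+z$ belongs to $\mathbf F$ for large $n$. Near $I$ the function $f_1^{(m)}$ is Lipschitz. Since $\alpha<1$, there are $\xi_0>0$ and $c_1<1$ such that

$$|f_1^{(m)}(x+\xi)-f_1^{(m)}(x)|+G_I|\xi|^\alpha\le c_1g(x)|\xi|^\alpha$$

whenever $|\xi|\le\xi_0$ and $x$ is within $\xi_0$ of $I$. We take $\xi_0$ less than half the smallest gap between the intervals. By the definition of a block, the left side then bounds the increment of $(f_1+z)^{(m)}$.

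For other $x$ and $|\xi|\le\xi_0$, the increment of $z^{(m)}$ is zero. For $|\xi|>\xi_0$ it is $O(\sigma^\alpha)$. The increments of $ty^{(m)}/\sqrt n$ are $O(n^{-1/2}|\xi|)$. The last two kinds of increment vanish for $x$ outside a fixed compact set, on which $g$ is bounded below, so they are absorbed by the remaining slack.

Thus $f_{nt}+u\in\mathbf F$, and by convexity $f_{nt}\in\mathbf F$. For large $n$ all these densities are within $\delta$ of $f_0$, and $f_{nt}>w_I$ on $I$.

There are $O(1/\sigma)$ cells, and each contributes $O(\sigma^{2s+1})$ to $\int u^2/f_{nt}$. Since $n^2\sigma^{4s+1}=O(\sigma L^2)\to0$, Lemma 2(i) gives

$$\|EP^n_{f_{nt}+u}-P^n_{f_{nt}}\|_1\to0 . \tag{3.13}$$

Put $D=A''\rho^\tau$. By (3.11) and Chebyshev's inequality,

$$\int u^2/f_{nt}\le\{1+o_P(1)\}\rho,\qquad\|u^{(k)}\|^2=\{1+o_P(1)\}D .$$

The cross term $\int f_{nt}^{(k)}u^{(k)}$ is a sum of independent centred variables. The part due to $Ez$ has variance $O(\sigma D^2)$. After $k$ integrations by parts, the part due to $f_1+ty/\sqrt n$ has variance $O(\sigma^{2s+1})=O(\sigma L/n)=o(1/n)$. Hence there is an event of probability tending to one on which, uniformly,

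$$n\int u^2/f_{nt}\le2(1-\eta/2)L,\qquad\theta(f_{nt}+u)=\theta(f_{nt})+D+o(\Psi_n^{1/2}). \tag{3.14}$$

*Step 4: reduction to $N$ points.* Condition $u$ on this event, which preserves (3.13). For each $t$, apply Lemma 2(ii) with $\lambda=(1-\eta/2)L$, $x=L^{2/3}$, $\varepsilon=O(\sigma^s)$ and $\lfloor N/|\mathcal T|\rfloor-1$ values. Its bound tends to zero. We obtain densities satisfying (3.14) for which the uniform mixture of the sample laws is within $o(1)$ of $P^n_{f_{nt}}$. Let $\mathbf G$ consist of these densities and the $f_{nt}$, for all $t\in\mathcal T$. It has at most $N$ members.

Let $T$ be any estimate. Truncate the squared loss at $U=2(M/n+D^2/4)$, where $M$ is fixed, so that $U=O(\Psi_n)$. We may then replace each mixture by $P^n_{f_{nt}}$, and its values of $\theta$ by $\theta(f_{nt})+D$, at a cost of $o(\Psi_n)$. For all real $x$,

$$\tfrac12\big[\min(x^2,U)+\min\{(x-D)^2,U\}\big]\ge D^2/4+\min\{(x-D/2)^2,M/n\}.$$

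Writing $T'=T-D/2$, we get

$$r_n^2(\mathbf G)\ge\frac{D^2}4+\frac1n\inf_{T'}\max_{t\in\mathcal T}E_{f_{nt}}\min\big[n\{T'-\theta(f_{nt})\}^2,M\big]-o(\Psi_n). \tag{3.15}$$

If $s<2k$, drop the middle term. If $s>2k$, the experiments $\{P^n_{f_{nt}}:t\in\mathcal T\}$ converge to a normal shift experiment with information $\int y^2/f_1$, and

$$\sqrt n\{\theta(f_{nt})-\theta(f_{n0})\}\to2t\int f_1^{(k)}y^{(k)} .$$

By the asymptotic minimax theorem (Le Cam, 1986), the lower limit of the infimum in (3.15) is at least the corresponding minimax risk in the limit experiment. By (3.12) for $f_1$, that risk exceeds $V'$ if $M$ is large and $\mathcal T$ is a sufficiently long and fine grid. Letting $A'\uparrow A(f_0)$, $V'\uparrow V$ and $\eta\downarrow0$ completes the proof. $\square$

**Proof of Theorem 3:** (i) Use the perturbations of (3.5) with $\nu=2^j$, and put $n_j=\lceil\nu^{2s+1/2}\rceil$. Apply Lemma 2(ii) for sample size $n_j$, with $\lambda=x=C_0\sqrt\nu$ and $\lceil e^{3\lambda}\rceil$ values. This gives a set $\mathbf G_j$ with $\log|\mathbf G_j|=O(2^{j/2})$, and a mixture over $\mathbf G_j$ whose distance from the mixture over all signs tends to zero as $j\to\infty$. The same bound on the distance holds for every sample size $n\le n_j$.

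Let $\mathbf F^*=\{f_0\}\cup\bigcup_j\mathbf G_j$. The members of $\mathbf G_j$ are within Hellinger distance $C2^{-js}$ of $f_0$. So $\mathbf F^*$ is compact and accumulates only at $f_0$. A ball of radius $\varepsilon$ about $f_0$ covers every $\mathbf G_j$ with $C2^{-js}\le\varepsilon$. Counting the remaining points gives the entropy bound.

We finish with BR's device of using many values of the parameter. Fix $\varepsilon>0$ and an integer $r$. Consider the first $r$ indices $j$ with $2^j\ge M\nu_n$; for these, $n\le n_j$. If first $M$ and then $n$ are large, Lemma 2(i) shows that all $r$ mixtures are within $\varepsilon$ of $P^n_{f_0}$.

By (3.5), $\theta$ takes a single value $\theta_j$ on $\mathbf G_j$, and these $r$ values are separated by a constant multiple of $n^{-\gamma}$. The events $\{c_nn^\gamma|T_n-\theta_j|<1\}$ are therefore eventually disjoint. One of them has probability at most $1/r$ under $f_0$, and hence at most $1/r+\varepsilon$ under some member of the corresponding $\mathbf G_j$. This proves (2.2).

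(ii) We use the following theorem of Le Cam and Birgé (see Birgé, 1983, 2006). If $n\varepsilon^2\ge\max\{1,H(\varepsilon,\mathbf G)\}$, there is a $\mathbf G$-valued estimate, based on $n$ observations, whose Hellinger error has fourth moment at most $C\varepsilon^4$ on $\mathbf G$.

Under our assumption this applies to half the sample, with some $\varepsilon_n=o(n^{-2s/(1+4s)})$. The densities are uniformly bounded, so the same moment bound holds for the $L_2$ error. By (3.4),

$$r_n(\mathbf G)\le C(n^{-1/2}+\varepsilon_n^{2\tau})=o(n^{-\gamma}),$$

because $\gamma<1/2$. $\square$

**Proof of Lemma 1:** Put $a_i=\int f^{1-\eta}q_i^\eta$. Successive conditioning shows that $\prod_{i<n}a_i^{-1}(q_i/f)^\eta(X_{i+1})$ has mean one. Also $\prod q_i(X_{i+1})$ is the joint density of the uniform mixture, and so it is at least $N^{-1}\prod f(X_{i+1})$. Hence $E\prod a_i^{-1}\le N^\eta$. By Markov's inequality, with probability at least $1-e^{-x}$,

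$$\sum(1-a_i)\le-\sum\log a_i\le\eta\log N+x .$$

The inequality of Cartwright and Field (1978) gives, for $0\le a,b\le w$,

$$(1-\eta)a+\eta b-a^{1-\eta}b^\eta\ge\frac{\eta(1-\eta)(a-b)^2}{2w}.$$

Thus $1-a_i\ge\frac12\eta(1-\eta)\int(f-q_i)^2/w$. Average over $i$ and use convexity. $\square$

**Proof of Lemma 2:** (i) This is the usual second moment calculation (Ingster and Suslina, 2003). Let $u'$ be an independent copy of $u$. Then

$$E_f\Big(\frac{d\bar P}{dP_f^n}\Big)^2=E\Big(1+\int\frac{uu'}f\Big)^n\le\prod_iE\exp\Big(n\int\frac{u_iu_i'}f\Big).$$

Each integral on the right has mean zero and absolute value at most $b_i$. Hoeffding's lemma and the Cauchy–Schwarz inequality give the claim.

(ii) Let $\Lambda_u=dP^n_{f+u}/dP_f^n$. For $|a|\le1/2$,

$$(1+a)\log(1+a)\le a+\tfrac12(1+|a|)a^2,\qquad(1+a)\log^2(1+a)\le a^2 .$$

So under $P^n_{f+u}$ the variable $\log\Lambda_u$ has mean at most $(1+\varepsilon)\lambda$ and variance at most $2\lambda$. With $M=e^{(1+\varepsilon)\lambda+x}$, it follows that $P^n_{f+u}(\Lambda_u>M)\le2\lambda/x^2$.

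Draw $u^1,\dots,u^N$ independently from the law of $u$, and split $\Lambda_u$ according to whether it exceeds $M$. The part above $M$ contributes at most $4\lambda/x^2$ to the expected $L_1$ distance. The other part has second moment at most $M$ under $P_f^n$, and so contributes at most $(M/N)^{1/2}$. Some draw does at least as well as the expectation. $\square$

**Proof of Lemma 3:** A small smooth bump with integral zero, multiplied by a random sign, is a block with $v_0>0$ and $v_k>0$. For $k=0$ we have $\kappa=1$, and both parts are immediate. Assume from now on that $k\ge1$.

(i) Let $\kappa_b>0$ be the supremum over blocks. Repeating a block periodically shows that $\kappa_b\le\kappa$. Put

$$\Phi(c)=\sup_{v>0}(cv^\tau-v),$$

which is a positive multiple of $c^{1/(1-\tau)}$. By the scaling $Z\mapsto h^sZ(\cdot/h)$, the supremum of $v_k-v_0$ is $\Phi(\kappa)$ over the periodic functions in (2.1), and $\Phi(\kappa_b)$ over blocks.

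Define

$$a(\ell)=\sup\int_0^\ell(\operatorname{var}Z^{(k)}-\operatorname{var}Z),$$

where $Z$ ranges over random functions on $[0,\ell]$ with $[Z]\le1$ and no boundary conditions. Let $a^*=\limsup_{\ell\to\infty}a(\ell)/\ell$. Restricting periodic functions to long intervals gives $\Phi(\kappa)\le a^*$. We shall show that $a^*$ is finite and that $a^*\le\Phi(\kappa_b)$. This will prove (i), and also

$$a^*=\Phi(\kappa). \tag{3.16}$$

On an interval $J$ of length $b$, compare $Z-EZ$ with its Taylor polynomial $P$ of degree $m$. Since $\|P^{(k)}\|\le Cb^{-k}\|P\|$ in $L_2(J)$, we get

$$\int_J\operatorname{var}Z^{(k)}\le Cb^{-2k}\int_J\operatorname{var}Z+Cb^{2s-2k+1}. \tag{3.17}$$

Cut $[0,\ell]$ into pieces with lengths between $b_0$ and $2b_0$, where $b_0$ is a large constant. Then

$$\int_0^\ell\operatorname{var}Z^{(k)}\le\tfrac12\int_0^\ell\operatorname{var}Z+C\ell .$$

Hence $a^*<\infty$. Since $a(\ell)\ge0$, we need consider only those $Z$ for which the integral defining $a(\ell)$ is nonnegative. For these, both $\int\operatorname{var}Z$ and $\int\operatorname{var}Z^{(k)}$ are at most $C\ell$.

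We now turn such a $Z$ into a block. Its slowly varying part has to be removed first, and removing it at a single scale could increase $[Z]$ by a constant factor. We therefore average over many scales. Fix an integer $r$, and let $Z_1$ be the primitive of $Z$ that vanishes at zero. On $J=[4^r,\ell-4^r]$ put

$$\bar K=\frac1r\sum_{j=r+1}^{2r}K_{2^j},\qquad Y=Z_1-\bar K*Z_1,\qquad W=Y'=Z-\bar K*Z .$$

By Taylor's formula, $Y,\dots,Y^{(m+1)}$ are bounded by a constant $C_r$ that does not depend on $\ell$.

Consider two points of $J$ at distance $\xi$, and let $h\le4^r$. The increment of $(Z-K_h*Z)^{(m)}$ between them is at most $Ch^\alpha$. It is also at most $\xi^\alpha+Ch^{\alpha-1}\xi$. It is therefore at most

$$\xi^\alpha\big[1+C\min\{(h/\xi)^\alpha,(\xi/h)^{1-\alpha}\}\big].$$

The sum of the minima over all dyadic $h$ is bounded, uniformly in $\xi$. Hence $[W]\le1+C/r$.

Put $U=(Z-EZ)1_{[0,\ell]}$. Since $0\le\hat K\le1$, we have $\|U-\bar K*U\|\le\|U\|$. Also $\|\bar K^{(k)}*U\|\le C2^{-r}\|U\|$. On the two end pieces of $[0,\ell]$ use (3.17) with $b=4^r$. Together these bounds give

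$$\int_J\operatorname{var}W\le\int_0^\ell\operatorname{var}Z,\qquad\int_J\operatorname{var}W^{(k)}\ge\int_0^\ell\operatorname{var}Z^{(k)}-C2^{-r}\ell-C_r . \tag{3.18}$$

For large $\ell$, take a smooth $0\le\chi\le1$ that is supported in $[\sqrt\ell,\ell-\sqrt\ell]$, equals one on $[2\sqrt\ell,\ell-2\sqrt\ell]$, and satisfies $|\chi^{(j)}|\le C\ell^{-j/2}$ for $j\le m+2$. Put $\tilde Z=(\chi Y)'$. Then $\int\tilde Z=0$, and Leibniz's rule gives

$$[\tilde Z]\le1+C/r+C_r\ell^{-\alpha/2}.$$

The supports of translates by distinct multiples of $\ell$ are at least $2\sqrt\ell$ apart, and $|\tilde Z^{(m)}|\le C_r$. So $\tilde Z/(1+2C/r)$ is a block when $\ell$ is large.

Finally, $\tilde Z$ and $W$ agree on $J$ outside a set of length at most $4\sqrt\ell$. On that set both functions, and their $k$th derivatives, are bounded by $C_r$. With (3.18) this yields

$$a^*\le(1+2C/r)^2\Phi(\kappa_b)+C2^{-r}.$$

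Let $r\to\infty$.

(ii) Put $\beta=(s-k)/k$, and fix $\kappa'>\kappa$. Let $I$ be a fixed interval, and suppose that $[Z]\le G$ on $I$. Rescale by $h=\lambda^{-1/(2k)}$ and use (3.16). For all large $\lambda$ we get

$$\int_I(\operatorname{var}Z^{(k)}-\lambda\operatorname{var}Z)\le\Phi(\kappa')G^2\lambda^{-\beta}|I| .$$

Partition $[-M,M]$ into finitely many intervals $I$ of length less than one. Put $G_I=\max_Ig$, $w_I=\max_Iw$ and $\Sigma=\sum G_I^2w_I^\beta|I|$. Apply the last inequality to $f$ on each $I$, with $\lambda/w_I$ in place of $\lambda$, and sum:

$$\int_{-M}^M\operatorname{var}f^{(k)}\le\lambda\rho+\Phi(\kappa')\lambda^{-\beta}\Sigma .$$

The last term equals $\sup_{v>0}(\kappa'\Sigma^{1-\tau}v^\tau-\lambda v)$. Take $\lambda=\tau\kappa'\Sigma^{1-\tau}\rho^{\tau-1}$, which tends to infinity as $\rho\to0$. The supremum is then attained at $v=\rho$, and the right side becomes $\kappa'\Sigma^{1-\tau}\rho^\tau$.

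For the tails, put $\varepsilon_M=\int_{|x|>M}g^2$. By (3.1) with $h^{2s}=\rho/\varepsilon_M$, for small $\rho$,

$$\int_{|x|>M}\operatorname{var}f^{(k)}\le C(h^{-2k}\rho+h^{2s-2k}\varepsilon_M)\le C\varepsilon_M^{1-\tau}\rho^\tau .$$

Choose $M$ large, the partition fine, and $\kappa'$ close to $\kappa$. Then $\kappa'\Sigma^{1-\tau}+C\varepsilon_M^{1-\tau}\le A'$, as required. $\square$
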